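\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Lw}{L^{\omega}_{\infty\omega}}
\newcommand{\Lk}{L^{k}_{\infty\omega}}
\newcommand{\Qlin}{\mathbf{Q}_{\mathrm{lin}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\begin{document}
\title{Revised Datalog cannot define linear programming with three variables per constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Revised Datalog and linear programming}
\institute{}
\maketitle

\begin{abstract}
Infeasibility of systems of constraints $x+y=z$, $x\le y$ and $x=1$ over the rationals is closed under homomorphisms and definable in fixpoint logic with counting (FPC). We show that it is not definable in revised Datalog, equivalently in least fixpoint logic (LFP). This settles negatively the question whether every constraint satisfaction problem in FPC is in LFP. The lower bound holds for finite-variable infinitary logic, even with finitely many oracles for finite Taylor templates and for linear equations of bounded arity over abelian groups. It also holds for a Boolean promise problem that FPC solves. Finally, we classify the finite sets of rational polyhedra, taken together with the order, constants and difference constraints. Revised Datalog defines feasibility for every finite choice of constants exactly when the polyhedra can all be described by Horn inequalities, all by dual Horn inequalities, or all by inequalities in two variables.
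\end{abstract}

\section{Introduction}
Datalog programs define problems that are closed under extensions, and positive programs define problems that are closed under homomorphisms. It has long been asked what must be added to Datalog in order to express all polynomial time problems with these properties. Afrati, Cosmadakis and Yannakakis showed that something must be added~\cite{acy}. Dawar and Kreutzer found a homomorphism-closed problem that is in least fixpoint logic (LFP) but not in Datalog~\cite{dk}. Revised Datalog (Datalog$^r$) permits universal quantifiers in rule bodies and is as expressive as LFP. Using tree encodings and the time hierarchy theorem, Feng proved that it still misses an extension-closed problem in PTIME, and asked about homomorphism-closed problems~\cite{feng}.

The literal answer to that question follows from a theorem of Atserias, Bulatov and Dawar: unsolvability of linear equations modulo $2$ is not definable even in fixpoint logic with counting (FPC)~\cite{abd}. This leaves open whether the most basic weakness of Datalog$^r$, its inability to count, matters for such problems. For constraint satisfaction problems (CSPs), whose complements are closed under homomorphisms, the known classifications suggest that it does not. A finite-domain CSP in FPC already has its complement in Datalog~\cite{abd,bk14}. A temporal CSP in FPC is in LFP~\cite{br}. For a common generalization of these two classes, Bodirsky and Grzywaczyk recently showed that counting terms can be eliminated~\cite{bg}. Following Bodirsky and Rydval~\cite{br}, they list as open whether every CSP in FPC is in LFP.

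We show that linear programming is a counterexample. Let
\[
\Qlin=\langle\Q;\ x+y=z,\ x\le y,\ x=1\rangle .
\]
Anderson, Dawar and Holm proved that FPC solves linear programs~\cite{adh}. When a program is given as a matrix, the need for counting is obvious, because one row can compare the sizes of two unordered sets. This argument is not available for $\CSP(\Qlin)$, where a long sum has to be spelled out one addition at a time. Our results are the following.
\begin{enumerate}
\item $\CSP(\Qlin)$ is not definable in the finite-variable infinitary logic $\Lw$, which contains Datalog$^r$ and partial fixpoint logic. This remains true if we add finitely many oracles, each for the CSP of a finite Taylor template or for linear equations of bounded arity over an abelian group (Theorem~\ref{thm:lp}). If $\mathrm{P}\ne\mathrm{NP}$, the finite Taylor templates are exactly the tractable finite templates. In particular, repairing the obstruction of~\cite{abd} does not help.
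\item Let $\Gamma$ be a finite set of rational polyhedra, used together with the order, constants and difference constraints. If $\Gamma$ can be described entirely by Horn, entirely by dual Horn, or entirely by two-variable inequalities, then feasibility is in Datalog$^r$ for every finite choice of constants. Otherwise the lower bound above holds for some finite choice (Theorem~\ref{thm:dich}). The three cases mirror three of Schaefer's Boolean cases~\cite{schaefer}.
\item Infinite domains are not essential. For $g\ge2$, consider CNF formulas with $2g$ literals per clause. FPC separates the unsatisfiable formulas from those in which at least half of the literals of every clause can be made true. The logics in item~1 do not (Theorem~\ref{thm:sat}).
\end{enumerate}
The last problem is the borderline tractable case of $(2+\varepsilon)$-SAT~\cite{agh}. Asimi and Barto showed that it has no homomorphic sandwich by a finite Taylor template~\cite{ab}. Our result excludes all counting-free fixpoint reductions to such templates. Atserias and Dalmau showed that linear programming is stronger than local consistency for promise CSPs~\cite{ad}. Our result extends this separation from local consistency to all of LFP.

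Fig.~\ref{fig:idea} shows the idea of the proof. We colour the edges of a graph with many colours. Every vertex may choose $m$ colours, and the colour of every edge must be chosen by one of its ends. A graph in which such a choice has been planted can still satisfy all extension axioms for $m$ vertices. In a graph that satisfies enough extension axioms, not even a fractional choice exists, since a vertex would need half of the colours on average. Extension axioms are a standard tool for $\Lw$~\cite{kv}, and random models of them with hidden labels appear, for example, in~\cite{kruckman}. To handle the oracles we prove that an instance of an oracle problem is solvable whenever all its lifts to graphs of sufficiently large bounded degeneracy are solvable.

\begin{figure}
\[
\begin{array}{ccl}
\text{random graph with a planted choice of colours}&\xrightarrow{\ \text{encoding}\ }&\text{feasible program}\\[2pt]
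&&\quad\updownarrow\ \text{indistinguishable}\\[2pt]
\text{random graph that contains a hypercube}&\xrightarrow{\ \text{encoding}\ }&\text{infeasible program}
\end{array}
\]
\caption{The two linear programs used in the lower bound.\label{fig:idea}}
\end{figure}

Section~\ref{sec:pre} fixes the notation and states the known results that we use. Section~\ref{sec:main} introduces oracles, degenerate lifts and graph encodings, and then proves the three theorems. Section~\ref{sec:concl} concludes. A reader interested only in the results without oracles may skip Section~\ref{sec:lifts} and the algebraic facts in Section~\ref{sec:pre}.

\section{Preliminaries}\label{sec:pre}
We write $[r]=\{1,\dots,r\}$. Vocabularies are finite and relational. Formulas are evaluated on finite structures, whereas a \emph{template} is a structure that may be infinite. We write $\mathbf A\to\mathbf T$ if there is a homomorphism from $\mathbf A$ to $\mathbf T$, and $\CSP(\mathbf T)$ for the class of finite $\mathbf A$ with $\mathbf A\to\mathbf T$. We also view the elements of $\mathbf A$ as variables, its tuples as constraints, and the homomorphisms as solutions. A \emph{pp-formula} is an existentially quantified conjunction of relational atoms. As in~\cite{feng}, $\mathcal L[\mathrm H]$ and $\mathcal L[\mathrm E]$ are the problems in $\mathcal L$ that are closed under homomorphisms and under extensions, respectively.

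A Datalog$^r$ program is a Datalog program whose rule bodies may contain negated extensional atoms and formulas $\forall\bar y\,R\bar y\bar z$ with $R$ intensional. On finite structures $\mathrm{Datalog}^r\equiv\mathrm{LFP}$, see~\cite{feng}. We write $L^k$ for first-order logic with $k$ variables, $C^k$ for its extension by counting quantifiers, and $\Lk$ for its extension by infinite conjunctions and disjunctions. The union $\Lw$ of the logics $\Lk$ contains LFP and partial fixpoint logic~\cite{ef}.

For an equivalence relation $\approx$ on $A$, the quotient $\mathbf A/{\approx}$ is the image of $\mathbf A$ under the quotient map. The $L^k$-types realized in a structure can be ordered in LFP, and the $C^k$-types in FPC. With the Immerman--Vardi theorem this gives the following.

\begin{proposition}[\cite{av,dlw,otto}]\label{prop:types}
Fix $k\ge2$ and a problem $\mathcal K$ in $\mathrm{PTIME}$. If $\approx$ denotes equality of the $L^k$-types of elements, then $\{\mathbf A\mid\mathbf A/{\approx}\in\mathcal K\}$ is in $\mathrm{LFP}$. If $\approx$ denotes equality of $C^k$-types, then this class is in $\mathrm{FPC}$.
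\end{proposition}

An operation $w$ of arity at least $2$ is a \emph{weak near-unanimity operation} if it is idempotent and $w(y,x,\dots,x)=w(x,y,\dots,x)=\dots=w(x,\dots,x,y)$. In this paper an \emph{algebra} is a finite nonempty set with one such operation, and algebras considered together have the same arity. A subalgebra $B$ \emph{absorbs} $A$ if some term takes a value in $B$ whenever all but at most one of its arguments lie in $B$. An algebra is \emph{absorption-free} if no proper subalgebra absorbs it. It is \emph{simple} if it has exactly two congruences, and \emph{abelian} if the diagonal is a class of a congruence of its square. A subalgebra of a product is \emph{subdirect} if it projects onto every factor. We use the following facts. For (A1)--(A3) see~\cite{bk12}, and for (A4) see~\cite{bks}.
\begin{description}
\item[(A1)] Absorption is transitive. It is preserved by nonempty intersections, by images under surjective homomorphisms and by nonempty preimages under homomorphisms. Finitely many absorptions can be witnessed by one term.
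\item[(A2)] Quotients and finite products of absorption-free algebras are absorption-free.
\item[(A3)] (Absorption Theorem.) Let $A$ and $B$ be absorption-free. A subdirect subalgebra of $A\times B$ that is connected as a bipartite graph equals $A\times B$.
\item[(A4)] An abelian algebra carries an abelian group structure such that $x-y+z$ is a term operation. It is the only term operation $t$ with $t(x,y,y)=t(y,y,x)=x$.
\end{description}

\section{$\mathrm{Datalog}^r$ on linear programs}\label{sec:main}
\subsection{Oracles for constraint satisfaction problems}

\begin{definition}
A template is \emph{Taylor} if it is finite and the relations of its core are preserved by a weak near-unanimity operation. It is \emph{affine} if its domain is an abelian group, finite or not, and every relation is a coset of a subgroup of a power of this group. It is \emph{admissible} if it is Taylor or affine.
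\end{definition}

The CSP of a finite template is in PTIME if the template is Taylor, and NP-complete otherwise~\cite{bulatov,zhuk}. Our proofs do not use this. We add oracles as vectorized Lindstr\"om quantifiers, cf.~\cite{kva,hella}.

\begin{definition}
Let $\cO$ be a finite set of templates. The logic $\Lk(\cO)$ extends $\Lk$ by the following rule. Let $\mathbf T=\langle T;R_1,\dots,R_s\rangle\in\cO$ and $\ell\ge1$. For $j\in[s]$ let $\varphi_j$ be a formula and $\bar x_j$ a list of $\ell\cdot\mathrm{arity}(R_j)$ distinct variables among the $k$ available ones. Then
\[
\mathsf Q^{\ell}_{\mathbf T}\,\bar x_1,\dots,\bar x_s\,(\varphi_1,\dots,\varphi_s)
\]
is a formula. It holds in $\mathbf A$ under an assignment $\bar a\in A^k$ iff $\langle A^\ell;R_1',\dots,R_s'\rangle\to\mathbf T$, where $R_j'$ consists of the tuples $\bar b$ such that $\bar a[\bar x_j:=\bar b]$ satisfies $\varphi_j$. The union of these logics over all $k$ is $\Lw(\cO)$.
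\end{definition}

Equality may be one of the relations of $\mathbf T$, so oracle calls may identify elements. By the usual unfolding of fixpoints~\cite{kva}, $\Lw(\cO)$ contains the extensions of the fixpoint logics by these quantifiers. Calls may be nested and may occur inside recursion.

\subsection{Degenerate lifts}\label{sec:lifts}
Let $\Sigma$ be a finite set of \emph{roles}. A \emph{$\Sigma$-graph} is a simple graph in which every vertex has a role and adjacent vertices have different roles. Homomorphisms of $\Sigma$-graphs preserve roles. A \emph{face over} $J\subseteq\Sigma$ is a clique whose set of roles is $J$. The empty set is the only face over $\emptyset$. If $\tau$ is a face over $J$ and $I\subseteq J$, then $\tau|_I$ is its subface over $I$. A finite graph is \emph{$K$-degenerate} if its vertices can be ordered so that each has at most $K$ earlier neighbours.

\begin{definition}
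An \emph{instance of dimension $d$} over $\Sigma$ is a finite CSP instance $\cI$ in which every variable $x$ has a \emph{support} $\supp(x)\subseteq\Sigma$. The support of a constraint or of a set of variables is the union of the supports of its variables. We require that the supports of variables and of constraints have size at most $d$.

The \emph{lift} $\cI[X]$ to a $\Sigma$-graph $X$ has a variable $(x,\tau)$, called a \emph{copy} of $x$, for every face $\tau$ over $\supp(x)$. It has the same domain as $x$. For every constraint $R(x_1,\dots,x_n)$ and every face $\tau$ over its support, the lift has the constraint
\[
R\bigl((x_1,\tau|_{\supp(x_1)}),\dots,(x_n,\tau|_{\supp(x_n)})\bigr).
\]
We call $\cI$ \emph{$K$-solvable} if $\cI[X]$ has a solution for every finite $K$-degenerate $X$.
\end{definition}

If $h\colon X\to Y$ is a homomorphism and $f$ solves $\cI[Y]$, then $f^h(x,\tau)=f(x,h(\tau))$ solves $\cI[X]$.

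We build a countable $\Sigma$-graph $U_K$ in rounds, starting from the empty graph. In each round, for every role and every set $N$ of at most $K$ old vertices, we add a vertex of that role whose old neighbours are the vertices of $N$ with other roles. All finite subgraphs of $U_K$ are $K$-degenerate. A face of $U_K$ over $I$ extends to a face over any $J\supseteq I$ with $|J|\le K$. By mapping vertices in a degeneracy order we also obtain the following.

\begin{description}
\item[(E)] Let $X$ be finite and $K'$-degenerate, and let $N$ be a set of at most $K-K'$ vertices of $U_K$. There is a homomorphism $h\colon X\to U_K$ such that every $h(v)$ is adjacent to all vertices of $N$ with other roles. Consequently, if $\rho\subseteq N$ is a face, we may redirect any vertices of $X$ to the vertices of $\rho$ with the same roles, and the result is again a homomorphism.
\end{description}

A \emph{weighting} of a set is an integer-valued function on it that is nonzero at finitely many points. Its image under a map is obtained by summing over fibres. For a weighting of the faces over $J$, the \emph{marginal} on $I\subseteq J$ is its image under $\rho\mapsto\rho|_I$. A weighting \emph{uses} the vertices of the faces of nonzero weight. We write $\delta_\rho$ for weight $1$ on $\rho$.

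\begin{lemma}\label{lem:weights}
Let $K$ be sufficiently large in terms of $d$ and $K'$. For all $\Sigma$ and all $J\subseteq\Sigma$ with $|J|\le d$ there are weightings $\mu_J$ of the faces of $U_K$ over $J$, of total weight $1$, with the following properties.
\begin{description}
\item[(a)] The marginal of $\mu_J$ on $I\subseteq J$ is $\mu_I$.
\item[(b)] For every finite $K'$-degenerate $X$ there is a weighting $\nu$ of the homomorphisms $X\to U_K$ such that, for every face $\tau$ of $X$ over a set $J$ with $|J|\le d$, the image of $\nu$ under $h\mapsto h(\tau)$ is $\mu_J$.
\end{description}
\end{lemma}
\begin{proof}
Put $s_0=0$ and $s_j=js_{j-1}+j$, and let $K\ge K'+2^ds_d$. For $I\subseteq J$ with $|J|\le d$ and every face $\rho$ over $I$, we define a weighting $E_J(\rho)$ of the faces over $J$. It will use at most $s_{|J|}$ vertices, and its marginal on any $J'\subseteq J$ will be $E_{J'}(\rho|_{I\cap J'})$.

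We use induction on $j=|J|$. If $I=J$, put $E_J(\rho)=\delta_\rho$. Otherwise let $\lambda_{J'}=E_{J'}(\rho|_{I\cap J'})$ for $J'\subsetneq J$. Each of these is a marginal of one with $|J'|=j-1$, so together they use at most $js_{j-1}$ vertices. Choose a face $\eta$ over $J$ whose vertices are adjacent to all used vertices with other roles, and put
\[
E_J(\rho)=\sum_{J'\subsetneq J}(-1)^{|J\setminus J'|+1}\,\lambda_{J'}\times\delta_{\eta|_{J\setminus J'}}.
\]
In the marginal on $J\setminus\{i\}$, the terms for $J'$ and $J'\cup\{i\}$ cancel whenever $J'\subsetneq J\setminus\{i\}$. What remains is $\lambda_{J\setminus\{i\}}$, as required. Now $\mu_J=E_J(\emptyset)$ satisfies~(a), and its total weight is $1$ because its marginal on $\emptyset$ is $\delta_\emptyset$.

Call a weighting of the faces over $J$ a \emph{cycle} if its marginals on all proper subsets of $J$ vanish. For a face $\rho$ over $J$ let
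\[
e(\rho)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}E_J(\rho|_I).
\]
This is a cycle, since the terms for $I\not\ni i$ and $I\cup\{i\}$ cancel on $J\setminus\{i\}$. It uses at most $2^ds_d$ vertices. Every cycle $c$ satisfies $c=\sum_\rho c(\rho)e(\rho)$. Indeed, the terms with $I=J$ sum to $c$, and those with a fixed $I\subsetneq J$ sum to zero.

To prove (b), start with weight $1$ on some homomorphism. Process the nonempty faces $\tau$ of size at most $d$ in order of size. Suppose that $\tau$ is over $J$. Let $c$ be $\mu_J$ minus the current image at $\tau$. The images at the proper subfaces of $\tau$ are already correct, so $c$ is a cycle. For every $\rho$ with $c(\rho)\ne0$, take $h$ from (E), with $N$ the set of vertices used by $e(\rho)$. Let $\nu_\rho$ be the image of $e(\rho)$ under the map that sends a face $\sigma$ to $h$ with $\tau$ redirected to $\sigma$. The image of $\nu_\rho$ at $\tau$ is $e(\rho)$. Its image at a face that does not contain $\tau$ is zero, because $e(\rho)$ is a cycle. Adding $\sum_\rho c(\rho)\nu_\rho$ therefore corrects $\tau$ and affects neither the earlier faces nor the total weight. \qed
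\end{proof}

The next two lemmas are familiar consequences of absorption theory~\cite{bk12,bk14,zhuk}. We prove the forms that we need.

\begin{lemma}\label{lem:helly}
Let $R$ be a subalgebra of a finite product $\prod_iA_i$, and let $B_i$ absorb $A_i$ by one $n$-ary term $t$. Suppose that for every set of fewer than $n$ coordinates, some tuple of $R$ lies in the $B_i$ at these coordinates. Then $R$ meets $\prod_iB_i$.
\end{lemma}
\begin{proof}
We find such a tuple for every set $Y$ of coordinates, by induction on $|Y|$. If $|Y|\ge n$, choose distinct $i_1,\dots,i_n\in Y$ and apply $t$ to tuples for $Y\setminus\{i_1\},\dots,Y\setminus\{i_n\}$. \qed
\end{proof}

\begin{lemma}\label{lem:simple}
Let $Z$ be a subdirect subalgebra of a finite product of simple absorption-free algebras $S_i$. Then $Z$ is defined by equations of the following two kinds:
\begin{description}
\item[(a)] $z_j=\psi(z_i)$, where $S_i$ and $S_j$ are not abelian and $\psi$ is a bijection;
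\item[(b)] $z_j=\psi(z_{i_1},\dots,z_{i_p})$, where all algebras involved are abelian and $\psi$ commutes with $x-y+z$.
\end{description}
\end{lemma}
\begin{proof}
Let $A$ be a product of some of the $S_i$, and let $R$ be subdirect in $A\times S_j$. The connected components of $R$ induce a congruence on $S_j$. By simplicity, (A2) and (A3), either $R=A\times S_j$ or $R$ is the graph of a homomorphism from $A$ onto $S_j$.

Choose a maximal set $I$ of coordinates such that $Z$ projects onto $\prod_{i\in I}S_i$. By this alternative, $Z$ is defined by equations $z_j=\psi_j((z_i)_{i\in I})$ for $j\notin I$, where each $\psi_j$ is a surjective homomorphism. Suppose that $\psi_j$ depends on its $i$-th argument. The same alternative shows that the projection of $Z$ on $(I\setminus\{i\})\cup\{j\}$ is full. So any fixing of the other arguments gives a surjection $S_i\to S_j$. It is a homomorphism by idempotence, and an isomorphism by simplicity. Thus all algebras on which $\psi_j$ depends are isomorphic to $S_j$.

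If $\psi_j$ depends on two arguments $i$ and $i'$, fix the others. A fibre of the resulting homomorphism $S_i\times S_{i'}\to S_j$ is both a congruence class and the graph of an isomorphism $S_i\to S_{i'}$. Hence $S_i$ and $S_j$ are abelian. So for non-abelian $S_j$ the equation is of kind~(a). For abelian $S_j$, fact (A4) shows that one term defines $x-y+z$ on all algebras isomorphic to $S_j$, and the equation is of kind~(b). \qed
\end{proof}

\begin{proposition}\label{prop:lifts}
For every admissible template $\mathbf T$ and every $d$ there is a $K$ such that every $K$-solvable instance of $\CSP(\mathbf T)$ of dimension $d$, over any set of roles, has a solution.
\end{proposition}
\begin{proof}
First let $\mathbf T$ be affine. Take $K$ and $\mu_J$ from Lemma~\ref{lem:weights} with $K'=0$. Let $f$ solve the lift to the finite subgraph of $U_K$ induced by the vertices that the $\mu_J$ use. Give $x$ the value $\sum_\rho\mu_{\supp(x)}(\rho)f(x,\rho)$. By Lemma~\ref{lem:weights}(a), the tuple assigned to a constraint is an integer combination of tuples in its relation, with total weight $1$. It therefore belongs to that coset.

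Now let $\mathbf T$ be Taylor. We may assume that it is a core, so that its nonempty relations are subalgebras of powers of an algebra $D$. We allow each variable $x$ to have a subalgebra $D_x$ of $D$ as its domain. As in~\cite{bk14,zhuk}, we shrink the domains alternately to absorbing subalgebras and to congruence classes.

Let $t$ be a term of arity $n\ge2$ that witnesses all absorptions between subalgebras of $D$, and put $L=n|D|+1$. Given $K'$, let $K\ge K'+Ld$ be large enough for Lemma~\ref{lem:weights}. We prove two claims about a $K$-solvable instance $\cI$.
\begin{description}
\item[Claim 1.] The domains can be replaced by absorption-free subalgebras so that the instance is $K'$-solvable.
\item[Claim 2.] If all domains are absorption-free, then all domains with more than one element can be replaced by proper subalgebras so that the instance is $K'$-solvable.
\end{description}
These suffice. Starting from a large enough $K$ and applying both claims $|D|$ times, we reach a $d$-solvable instance with one-element domains. Its unique assignment satisfies every constraint, as the lift to a clique on the support of that constraint shows.

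Both claims use the same objects. By compactness, $\cI[U_K]$ has a solution $f$. For a set $Y$ of at most $L$ variables, let $R_Y$ be the subalgebra of $\prod_{x\in Y}D_x$ generated by the tuples
\[
\bigl(f(x,\rho|_{\supp(x)})\bigr)_{x\in Y},\qquad\rho\text{ a face of $U_K$ over }\supp(Y).
\]
Since faces extend, $R_Y$ projects onto $R_{Y'}$ for $Y'\subseteq Y$. We write $R_x$ for $R_{\{x\}}$. For a finite $K'$-degenerate $X$, let $A(X)$ be the algebra generated by the solutions $f^h$, where $h\colon X\to U_K$. Its members solve $\cI[X]$ and take values in $R_x$ at the copies of $x$. Moreover:
\begin{description}
\item[(P)] Let $(x_j,\tau_j)$ be at most $L$ variables of $\cI[X]$, let $Y$ be the set of the $x_j$, and let $a\in R_Y$. Some member of $A(X)$ takes the value $a(x_j)$ at $(x_j,\tau_j)$ for all $j$.
\end{description}
If $a$ is the generator given by $\rho$, apply (E) with $N=\rho$ and redirect all $\tau_j$ into $\rho$. The general case follows by applying terms.

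\smallskip\noindent\emph{Proof of Claim 1.}
We treat the variables one by one and choose minimal absorbing subalgebras $B_x$ of $R_x$. We maintain that $R_Y$ meets $\prod_{y\in Y}B_y$ for every set $Y$ of fewer than $n$ treated variables. By Lemma~\ref{lem:helly}, this then holds for all sets of at most $L$ treated variables.

Let $x$ be the next variable. For a set $Y$ of fewer than $n$ treated variables, let $W_Y$ consist of the values at $x$ of those tuples in $R_{Y\cup\{x\}}$ that lie in $B_y$ at every $y\in Y$. It is nonempty and absorbs $R_x$ by (A1). Any $|D|$ of the sets $W_Y$ have a common element. To see this, let $Y^*$ be the union of their index sets. Then $|Y^*|<L$, so a tuple in $R_{Y^*}\cap\prod_{y\in Y^*}B_y$ exists and extends to $x$. Since $|R_x|\le|D|$, all the sets $W_Y$ have a common element. We choose $B_x$ inside their intersection, which maintains the condition.

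By transitivity, every $B_x$ is absorption-free. By (P) and Lemma~\ref{lem:helly}, every $A(X)$ has a member that lies in $B_x$ at all copies of all variables $x$.

\smallskip\noindent\emph{Proof of Claim 2.}
Let $V$ be the set of variables with $R_x=D_x$ and $|D_x|>1$. Every other variable gets the domain $R_x$. For $x\in V$ choose a homomorphism $\pi_x$ from $D_x$ onto a simple algebra $S_x$, which is absorption-free by (A2). We shall choose $q_x\in S_x$ and give $x$ the domain $\pi_x^{-1}(q_x)$. This is a proper subalgebra by idempotence.

If $S_x$ is abelian, put
\[
q_x=\sum_\rho\mu_{\supp(x)}(\rho)\,\pi_x(f(x,\rho)).
\]
Consider next the variables with non-abelian $S_x$. For two of them, the image $\bar R_{xy}$ of $R_{\{x,y\}}$ in $S_x\times S_y$ is either full or the graph of a bijection, by Lemma~\ref{lem:simple}. Let $\bar R_{xx}$ be the identity. Since $R_{\{x,y,z\}}$ projects onto its binary relations, the pairs that give bijections form an equivalence relation, and the bijections commute within each class. Choose $q_x$ arbitrarily for one variable of each class and transport it along the bijections. Then $(q_x,q_y)\in\bar R_{xy}$ for all these $x,y$.

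Fix a finite $K'$-degenerate $X$. Let $Z$ be the image of $A(X)$ under the maps $\pi_x$ at the copies of the variables in $V$. It is subdirect by (P). Let $q$ be the tuple with value $q_x$ at every copy of $x$. It remains to show that $q\in Z$, and we check the equations of Lemma~\ref{lem:simple}. An equation of kind~(a) relates copies of two variables $x$ and $y$. By (P), it holds on all of $\bar R_{xy}$, hence for $q$. On the abelian coordinates, Lemma~\ref{lem:weights}(b) gives
\[
q(x,\tau)=\sum_h\nu(h)\,\pi_x(f^h(x,\tau)).
\]
So on these coordinates $q$ is an integer combination of members of $Z$ with total weight $1$. Such combinations preserve the equations of kind~(b). \qed
\end{proof}

\subsection{Coloured graphs and their encodings}

\begin{definition}
An \emph{$r$-coloured graph} is a finite set of vertices with a colour $\col(u,v)=\col(v,u)\in\{0,\dots,r\}$ for every pair of distinct vertices.
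\begin{itemize}
\item It is \emph{$(m,M)$-rich} if for every set $N$ of at most $m$ vertices and every map $c\colon N\to\{0,\dots,r\}$ there are at least $M$ vertices $v\notin N$ with $\col(u,v)=c(u)$ for all $u\in N$.
\item It is \emph{$m$-covered} if there are sets $S(v)\subseteq[r]$ of size at most $m$ such that $\col(u,v)\in\{0\}\cup S(u)\cup S(v)$ for all distinct $u,v$.
\end{itemize}
The \emph{Hamming graph} $H_{n,r}$ has the vertex set $[n]^r$. A pair has colour $i$ if it differs exactly in coordinate $i$, and all other pairs have colour $0$.
\end{definition}

Colour $0$ means that there is no edge. The point of the next lemma is that $r$ may be arbitrarily large compared with $m$.

\begin{lemma}\label{lem:rich}
For all $r,m,M\ge1$ there is an $r$-coloured graph that is both $(m,M)$-rich and $m$-covered.
\end{lemma}
\begin{proof}
For every $S\subseteq[r]$ with $|S|\le m$ take $n$ vertices $v$ with $S(v)=S$. Choose each $\col(u,v)$ independently and uniformly from $\{0\}\cup S(u)\cup S(v)$. The graph is $m$-covered. Fix $N$ and $c$. At least $n-m$ vertices $v\notin N$ have $S(v)=c(N)\setminus\{0\}$. Each of them has the required colours with probability at least $(r+1)^{-m}$, independently of the others. The probability that fewer than $M$ succeed is exponentially small in $n$, and there are only $O(n^m)$ pairs $(N,c)$. So for large $n$ some outcome is $(m,M)$-rich. \qed
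\end{proof}

\begin{definition}
An \emph{$r$-scheme} is a pair of pp-formulas $\alpha(z_1,\dots,z_r)$ and $\beta(z,z')$. The \emph{encoding} $C(G)$ of an $r$-coloured graph $G$ is the structure whose elements and tuples are the variables and atoms of
\[
\bigwedge_{v}\alpha(z_{v,1},\dots,z_{v,r})\ \wedge\ \bigwedge_{i\in[r]}\ \bigwedge_{(u,v):\,\col(u,v)=i}\beta(z_{u,i},z_{v,i}),
\]
with the quantified variables renamed apart. The last conjunction runs over ordered pairs.
\end{definition}

An element of $C(G)$ is thus a variable of $\alpha$ indexed by one vertex, or a quantified variable of $\beta$ indexed by two. The \emph{pattern} of a $k$-tuple of elements records these variables, together with the equalities and colours among the at most $2k$ vertices that occur as indices. For a fixed scheme and fixed $k$ there are finitely many patterns.

\begin{proposition}\label{prop:equiv}
For every $k$ and every finite set $\cO$ of admissible templates there is an $m$ with the following property. For every $r$ and every $r$-scheme there is an $M$ such that the encodings of all $(m,M)$-rich $r$-coloured graphs satisfy the same sentences of $\Lk(\cO)$.
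\end{proposition}
\begin{proof}
Let $K$ satisfy Proposition~\ref{prop:lifts} for $d=2k$ and all templates in $\cO$, with $K=0$ if $\cO$ is empty. Put $m=K+2k$ and fix a scheme.

We first choose $M$. A \emph{call} consists of a quantifier $\mathsf Q^\ell_{\mathbf T}\,\bar x_1,\dots,\bar x_s$ of $\Lk(\cO)$, sets $\Pi_1,\dots,\Pi_s$ of patterns, and one further pattern $p$. There are finitely many calls. Given a call, fix a coloured graph $P$ and a tuple $\bar a$ in $C(P)$ of pattern $p$ that mentions all vertices of $P$. For every $r$-coloured graph $F$ with $P$ as an induced subgraph, let
\[
\mathbf I(F)=\langle C(F)^\ell;R_1',\dots,R_s'\rangle,\qquad
R_j'=\{\bar b\mid\text{the pattern of }\bar a[\bar x_j:=\bar b]\text{ is in }\Pi_j\}.
\]
The call is \emph{good} if $\mathbf I(F)\to\mathbf T$ for all such $F$.

For every call that is not good, fix an $F$ with $\mathbf I(F)\not\to\mathbf T$. Regard $\mathbf I(F)$ as an instance of dimension $2k$ over the role set $F\setminus P$, where the support of a variable consists of the vertices outside $P$ that it mentions. By Proposition~\ref{prop:lifts}, its lift to some finite $K$-degenerate graph $X$ has no solution. Let $M\ge1$ bound the sizes of these finitely many graphs $X$.

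We claim that, for an $(m,M)$-rich graph $G\supseteq P$, we have $\mathbf I(G)\to\mathbf T$ iff the call is good. One direction is the definition. For the other, take $F$ and $X$ as above. We construct an injection $h$ from $X$ to $G\setminus P$, following a degeneracy order. The colours from $h(v)$ to $P$ are to be those of the role of $v$ in $F$. For each earlier neighbour $u$ of $v$, the colour of $(h(u),h(v))$ is to be the colour in $F$ between their roles. These conditions involve at most $m$ vertices. They have at least $M$ witnesses, so one witness is still unused.

Every face $\tau$ of $X$ over $J$ now gives an embedding into $G$ of the subgraph of $F$ induced by $P\cup J$, and this embedding fixes $P$. Send the variable $(x,\tau)$ to the image of $x$ under this embedding. Embeddings preserve patterns, so this is a homomorphism from the lift to $\mathbf I(G)$. Hence $\mathbf I(G)\not\to\mathbf T$, which proves the claim.

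We now show by induction that, on the encodings of all $(m,M)$-rich graphs, the truth of a formula depends only on the pattern of the assignment. For atoms this follows from the definition of $C(G)$ and the fact that every vertex has edges of all colours. Negation and arbitrary conjunctions and disjunctions are immediate. If two $k$-tuples have the same pattern, then by $m\ge2k$ any change of one entry of the first can be matched in the second. This settles the ordinary quantifiers. Finally, consider $\mathsf Q^\ell_{\mathbf T}\,\bar x_1,\dots,\bar x_s(\varphi_1,\dots,\varphi_s)$, where $\varphi_j$ is given by a set $\Pi_j$ of patterns. By the claim, it holds at a tuple of pattern $p$ iff the corresponding call is good. \qed
\end{proof}

\begin{corollary}\label{cor:crit}
Let $\mathbf A$ and $\mathbf B$ be templates of the same vocabulary. Suppose that for every $m\ge1$ there are an $r$ and an $r$-scheme such that
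\begin{description}
\item[(i)] $C(G)\to\mathbf A$ for every $m$-covered $r$-coloured graph $G$, and
\item[(ii)] $C(F)\not\to\mathbf B$ for some $r$-coloured graph $F$.
\end{description}
Then for no finite set $\cO$ of admissible templates is there a sentence of $\Lw(\cO)$ that is true on $\CSP(\mathbf A)$ and false outside $\CSP(\mathbf B)$.
\end{corollary}
\begin{proof}
Given $k$ and $\cO$, take $m$ from Proposition~\ref{prop:equiv}, then the scheme and $F$, and then $M$. Lemma~\ref{lem:rich} gives an $(m,M)$-rich and $m$-covered graph $G$. It also gives a $(\max(m,|F|),M)$-rich graph $H$, which contains a copy of $F$. So $C(G)\to\mathbf A$ and $C(H)\not\to\mathbf B$, while the two encodings agree on $\Lk(\cO)$. \qed
\end{proof}

\subsection{Quotients of linear programs}
An inequality $\sum_ja_jx_j\ge b$ or $\sum_ja_jx_j>b$ with rational coefficients is \emph{Horn} if at most one $a_j$ is positive, \emph{dual Horn} if at most one $a_j$ is negative, and \emph{binary} if at most two $a_j$ are nonzero. Part (a) of the next proposition is known~\cite{adh}. We prove it by averaging, as in~\cite{gkms}. Part (b) replaces the average by totally symmetric operations, which are a standard tool for CSPs, cf.~\cite{bmt}.

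\begin{proposition}\label{prop:upper}
Let $\mathbf T$ be a template on $\Q$ whose relations are finite conjunctions of linear inequalities.
\begin{description}
\item[(a)] $\CSP(\mathbf T)$ is definable in $\mathrm{FPC}$.
\item[(b)] If these inequalities are all Horn, all dual Horn, or all binary, then $\CSP(\mathbf T)$ is definable in $\mathrm{Datalog}^r$.
\end{description}
\end{proposition}
\begin{proof}
Let $k\ge2$ bound the arities. Let $\approx$ be equality of $C^k$-types in (a), and of $L^k$-types in (b). The problem $\CSP(\mathbf T)$ is in PTIME~\cite{schrijver}, and $\mathbf A\to\mathbf A/{\approx}$. By Proposition~\ref{prop:types}, it suffices to turn a solution $f$ of $\mathbf A$ into a solution of $\mathbf A/{\approx}$. Consider a constraint $R(t_1,\dots,t_n)$ of the quotient and the nonempty set $W=R^{\mathbf A}\cap(t_1\times\dots\times t_n)$.

In (a), all elements of $t_j$ occur at position $j$ in the same number of tuples of $W$. Give each class the mean of $f$ on it. The resulting tuple is the mean of the tuples $f(\bar a)$ for $\bar a\in W$, so it lies in $R$.

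In (b), $W$ projects onto every $t_j$. In the Horn case give each class the minimum of $f$ on it. For an inequality with $a_j\le0$ for all $j\ne i$, choose a tuple of $W$ whose $i$-th entry minimizes $f$ on $t_i$. Its values satisfy the inequality, and lowering the other values to their minima preserves it. In the dual Horn case use the maximum.

In the binary case give each class the midpoint of the minimum and the maximum of $f$ on it. For $a_ix_i+a_jx_j\ge b$, let $u=a_if$ on $t_i$ and $v=a_jf$ on $t_j$. Choosing tuples of $W$ at which $u$ or $v$ is minimal gives $\min u+\max v\ge b$ and $\max u+\min v\ge b$. The average of these is the required inequality. The same argument applies to strict inequalities. \qed
\end{proof}

\subsection{Nondefinability results}
In this subsection $\cO$ is an arbitrary finite set of admissible templates.

\begin{theorem}\label{thm:lp}
$\CSP(\Qlin)$ is definable in $\mathrm{FPC}$ but not in $\Lw(\cO)$. In particular, it is not definable in $\mathrm{Datalog}^r$, in $\mathrm{LFP}$ or in partial fixpoint logic.
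\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}(a). We apply Corollary~\ref{cor:crit} with $\mathbf A=\mathbf B=\Qlin$. Let $r=2m+1$, let $\alpha$ say $z_1+\dots+z_r\le-1$, and let $\beta$ say $z+z'\ge0$. Both are expressible by pp-formulas, using partial sums and the fact that $0$ is the only solution of $x+x=x$.

If $G$ is $m$-covered, put $z_{v,i}=1$ for $i\in S(v)$ and $z_{v,i}=-1$ otherwise. This extends to a solution of $C(G)$. In the hypercube $H_{2,r}$, the edges of each colour $i\ge1$ form a perfect matching. So in a solution of $C(H_{2,r})$ the copies of $\beta$ give $\sum_vz_{v,i}\ge0$ for every $i$. The copies of $\alpha$ give $\sum_v\sum_iz_{v,i}<0$, a contradiction. \qed
\end{proof}

The complement of $\CSP(\Qlin)$ is closed under homomorphisms. This gives the first strict inclusion below, and the second is from~\cite{abd}.

\begin{corollary}
$\mathrm{Datalog}^r[\mathrm H]=\mathrm{LFP}[\mathrm H]\subsetneq\mathrm{FPC}[\mathrm H]\subsetneq\mathrm{PTIME}[\mathrm H]$. The same holds with $[\mathrm E]$ in place of $[\mathrm H]$.
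\end{corollary}

\begin{remark}
The logic FP$^*$ used in~\cite{bg} has an ordered number sort but no counting terms. It does not define $\CSP(\Qlin)$ either. Add at least $k$ isolated elements to each of the two structures in the proof of Corollary~\ref{cor:crit}, so that they get the same size. Equivalence in $\Lk$ is preserved by disjoint unions, so it survives both this padding and the addition of equal number sorts.
\end{remark}

We next determine which kinds of inequalities cause the lower bound. A \emph{polyhedron} is a subset of some $\Q^n$ defined by finitely many non-strict linear inequalities with rational coefficients. A finite set $\Gamma$ of polyhedra is \emph{tame} if its members can all be defined by Horn inequalities, or all by dual Horn inequalities, or all by binary inequalities. For a finite $\Lambda\subseteq\Q$ let
\[
\Gamma_\Lambda=\bigl\langle\Q;\ \Gamma,\ x<y,\ (x=c)_{c\in\Lambda},\ (x\le y+c)_{c\in\Lambda}\bigr\rangle .
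\]

\begin{theorem}\label{thm:dich}
Let $\Gamma$ be a finite set of polyhedra. If $\Gamma$ is tame, then $\CSP(\Gamma_\Lambda)$ is definable in $\mathrm{Datalog}^r$ for every finite $\Lambda$. Otherwise there is a finite $\Lambda$, independent of $\cO$, such that $\CSP(\Gamma_\Lambda)$ is definable in $\mathrm{FPC}$ but not in $\Lw(\cO)$.
\end{theorem}
\begin{proof}
The added relations are defined by inequalities that are Horn, dual Horn and binary at once. So the upper bounds follow from Proposition~\ref{prop:upper}.

Suppose that $\Gamma$ is not tame. Call a homogeneous inequality $\sum_ja_jx_j\ge0$ \emph{locally definable} if some pp-formula over some $\Gamma_\Lambda$ implies it everywhere and is equivalent to it in a neighbourhood of the origin. Setting variables to $0$ preserves local definability.

For a nonempty $n$-ary $R\in\Gamma$ and $\epsilon\in\{-1,1\}^n$, consider the pp-definable relation
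\[
R_\epsilon=\{\bar x\mid\exists\bar y\in R\ \ \epsilon_jx_j\ge\epsilon_jy_j\text{ for all }j\}.
\]
It is a full-dimensional polyhedron, so it is defined by its facet inequalities. An inequality valid on $R$ is also valid on $R_\epsilon$ when $\epsilon$ agrees with the signs of its nonzero coefficients. Hence $R=\bigcap_\epsilon R_\epsilon$. If $\sum_ja_jx_j\ge b$ defines a facet of $R_\epsilon$, then $\sum_ja_jx_j\ge0$ is locally definable. Indeed, difference constraints can translate a rational point in the relative interior of the facet to the origin.

As $\Gamma$ is not tame, one of these facet inequalities is not Horn, one is not dual Horn, and one is not binary. Setting variables to $0$, we obtain locally definable inequalities
\[
ax+a'y\ge0,\qquad -bx-b'y\ge0\qquad(a,a',b,b'>0),
\]
and a third one with exactly three nonzero coefficients. We can reverse the sign of any coefficient of the third. If its variable $x$ has a coefficient $\gamma>0$, conjoin the local definition of $-bx-b'y\ge0$ for a new variable $y$ and quantify $x$. This replaces $\gamma x$ by $-\gamma(b'/b)y$, and near the origin $x=-(b'/b)y$ is a witness. For a negative coefficient use $ax+a'y\ge0$ in the same way. So some inequality $z\ge cx+c'y$ with $c,c'>0$ is locally definable. Fix a finite $\Lambda$ that contains $0$ and the constants of these definitions.

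We apply Corollary~\ref{cor:crit} with $\mathbf A=\mathbf B=\Gamma_\Lambda$. Put $\lambda=\max(a/a',a'/a)$. Given $m$, choose $h$ with
\begin{equation}\label{eq:depth}
(\lambda+1)\,m\,\max(c,c')^h<(c+c')^h,
\end{equation}
and let $r=2^h$. The variables of $\alpha$ are the nodes of a perfect binary tree with leaves $z_1,\dots,z_r$. For every inner node $z$ with children $x$ and $y$, $\alpha$ contains the local definition of $z\ge cx+c'y$. It also says that the root is negative. Let $\beta$ be the local definition of $az+a'z'\ge0$. Let $w_i$ be the product of the factors $c$ and $c'$ along the path from the root to $z_i$. Then $\sum_iw_i=(c+c')^h$, and $\alpha$ implies $\sum_iw_iz_i<0$.

Let $G$ be $m$-covered. Put $z_{v,i}=\lambda$ for $i\in S(v)$ and $z_{v,i}=-1$ otherwise, and evaluate the inner nodes by $z=cx+c'y$. The edge inequalities hold by the choice of $\lambda$, and the roots are negative by~\eqref{eq:depth}. After multiplying all values by a small positive rational, the local definitions hold too. This proves (i).

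In a solution of $C(H_{2,r})$, summing over the ordered pairs of colour $i$ gives $(a+a')\sum_vz_{v,i}\ge0$. This contradicts $\sum_v\sum_iw_iz_{v,i}<0$ and proves (ii). \qed
\end{proof}

For Boolean templates, averaging is no longer possible. We replace it by an exchange property of the kind studied for weighted voting games~\cite{tz}. Fix $g\ge2$. An \emph{exchange} on a set $\Omega$ is a pair of lists $U_1,\dots,U_g$ and $W_1,\dots,W_g$ of subsets such that every point is covered equally often by the two lists.

\begin{lemma}\label{lem:exchange}
Let $\mathcal F$ be a family of subsets of $\Omega$ such that, in every exchange with $U_1,\dots,U_g\in\mathcal F$, some $W_a$ is in $\mathcal F$. Suppose that, for some $m\ge1$, a list of $2g^{2(m-1)}$ members of $\mathcal F$ covers every point at most $m$ times. Then there are $U,W\in\mathcal F$ with $U\cap W=\emptyset$.
\end{lemma}
\begin{proof}
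The case $m=1$ is clear. Let $m\ge2$ and $n=2g^{2(m-2)}$. Split the list into $gn$ groups of $g$ sets. For group $j$ we form an exchange with new sets $W_{j,1},\dots,W_{j,g}$, by distributing each point separately. A point that occurs in $m$ groups occurs once in each of them. We put it in $W_{j,1}$ for the first of these groups and in $W_{j,2}$ for the second. All other choices are arbitrary.

For each fixed $a$, the sets $W_{j,a}$ now cover every point at most $m-1$ times. Every group $j$ has an index $a$ with $W_{j,a}\in\mathcal F$, and some $n$ groups have the same index. The induction hypothesis applies to these $n$ sets. \qed
\end{proof}

We represent CNF formulas with exactly $2g$ literals per clause by structures with one relation for each sign pattern. Literals may be repeated. A formula is \emph{half-satisfiable} if some assignment makes at least $g$ literal occurrences true in every clause.

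\begin{theorem}\label{thm:sat}
Let $g\ge2$. There is a homomorphism-closed problem in $\mathrm{FPC}$ that contains all unsatisfiable formulas and no half-satisfiable formula. No sentence of $\Lw(\cO)$ separates these two classes.
\end{theorem}
\begin{proof}
For the first statement we use the linear programming algorithm of~\cite{agh}. Read $\neg x$ as $-x$, and require the literals of each clause to have a nonnegative sum. Let $\mathcal K$ consist of the formulas in which some variable is $0$ in all rational solutions. This class is closed under homomorphisms. It is in FPC by Proposition~\ref{prop:upper}(a), applied for each variable $x$ with the added constraint $x>0$ and with the added constraint $x<0$. A half-satisfiable formula has a solution with values $\pm1$, so it is not in $\mathcal K$. For a formula outside $\mathcal K$, a generic positive combination of solutions has no zero coordinate, and its signs satisfy the formula.

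For the second statement, let $\mathbf A$ and $\mathbf B$ be the templates on $\{0,1\}$ for half-satisfiability and for satisfiability. Given $m$, put $r=2g^{2(m-1)}$. Let $\Omega$ consist of the subsets of $[r]$ of size at most $m$, and let $O_i=\{S\in\Omega\mid i\in S\}$. The formula $\alpha$ has a variable $y_U$ for every $U\subseteq\Omega$. Its free variables are $z_i=y_{O_i}$, and its clauses are
\[
\begin{array}{ll}
\neg y_{U_1}\vee\dots\vee\neg y_{U_g}\vee y_{W_1}\vee\dots\vee y_{W_g}\quad&\text{for every exchange},\\
\neg y_U\vee\neg y_W&\text{whenever }U\cap W=\emptyset.
\end{array}
\]
The formula $\beta$ is $z\vee z'$. In the clauses displayed with two literals, each literal is repeated $g$ times.

Let $G$ be $m$-covered. In the copy of $\alpha$ at $v$, make $y_U$ true iff $S(v)\in U$. An exchange clause then has exactly $g$ true literals, and every other clause of $C(G)$ has at least $g$. This proves (i) of Corollary~\ref{cor:crit}.

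Let $n$ exceed the number of assignments to the variables of $\alpha$, and suppose that $C(H_{n,r})$ is satisfiable. Then more than $n^{r-1}$ vertices carry the same assignment on their copies of $\alpha$. Let $\mathcal F$ consist of the sets $U$ for which this assignment makes $y_U$ true. For every $i$, two of these vertices differ only in coordinate $i$, so $\beta$ gives $O_i\in\mathcal F$. The sets $O_1,\dots,O_r$ cover every point at most $m$ times. By Lemma~\ref{lem:exchange}, $\mathcal F$ contains disjoint sets $U$ and $W$. This violates a clause of $\alpha$ and proves (ii). \qed
\end{proof}

\begin{remark}
The restriction on finite oracles in Theorem~\ref{thm:sat} is optimal. A finite template that is not Taylor pp-constructs every finite template~\cite{bop}, so an oracle for it suffices to define half-satisfiability.
\end{remark}

\section{Conclusion}\label{sec:concl}
The failure of Datalog$^r$ on problems with closure properties already occurs inside FPC, and for a natural homomorphism-closed problem. Linear programming with three variables per constraint is not definable in finite-variable infinitary logic, even with finitely many oracles for finite Taylor templates or affine templates. For polyhedra used with the order and with arbitrary finite sets of constants and difference constraints, the Horn, dual Horn and binary cases are the only ones in which Datalog$^r$ always suffices.

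Two questions remain. The template $\Qlin$ is not $\omega$-categorical, and we do not know whether some $\omega$-categorical template has its CSP in FPC but outside $\Lw$. Our lower bound also depends on inequalities, because their slack is what hides the planted sets. We do not know whether $\CSP(\langle\Q;\ x+y=z,\ x=1\rangle)$ is definable in Datalog$^r$.

\end{document}
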